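# Robustness Limits of Mismatched Maximum-Likelihood Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much model uncertainty a maximum-likelihood test among $M$ hypotheses can tolerate when its test distributions and thresholds are chosen freely. We give an exact formula for the best worst-case error exponent. With two hypotheses, it equals the exponent of the best robust test. With $M$ hypotheses, the tolerable uncertainty can shrink by a factor of order $\log M$. For every family and every norm, some choice of test distributions loses at most this factor, and a two-dimensional location family shows that no choice loses less in total variation. For relative entropy balls we obtain the same answer up to a factor $(\log\log M)^2$. The results cover all estimators that maximize a sum of per-sample scores.

## I. Introduction and Preliminaries

Let an observation $\boldsymbol x=(x_1,\dots,x_n)$ be drawn i.i.d. from an unknown distribution $P\in\mathcal P(\mathcal X)$, where $\mathcal X$ is finite. We are given $M\ge2$ distinct nominal distributions $P_1,\dots,P_M$. Hypothesis $i$ states that $P$ lies in a compact convex uncertainty set $\mathcal B_i\ni P_i$. The main examples are the balls

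$$\mathcal B_V(P_i,R)=\{P: V(P,P_i)\le R\},\qquad \mathcal B_D(P_i,R)=\{P: D(P_i\|P)\le R\},$$

where $V(P,Q)=\frac12\sum_x|P(x)-Q(x)|$ and $D$ is the relative entropy. Logarithms are natural. The Hellinger distance is defined by $h^2(P,Q)=\frac12\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. We use the standard inequalities

$$D\ge 2V^2,\qquad D\ge 2h^2\ge V^2. \tag{1}$$

A *mismatched maximum-likelihood (ML) test* is specified by positive test distributions $\hat P_i$ and thresholds $\gamma_i$. Writing $T_{\boldsymbol x}$ for the type of $\boldsymbol x$, it decides

$$\hat\phi(\boldsymbol x)=\arg\max_i \ell_i(T_{\boldsymbol x}),\qquad \ell_i(Q)=\sum_x Q(x)\log\hat P_i(x)+\gamma_i. \tag{2}$$

Every linear function on $\mathcal P(\mathcal X)$ can be written as some $\ell_i$. Hence (2) includes every M-estimator, with any loss and any deterministic penalty.

Ties count as errors. An error under hypothesis $i$ thus occurs when $T_{\boldsymbol x}$ lies in one of the half-spaces $\mathcal Q_{ij}=\{Q:\ell_j(Q)\ge\ell_i(Q)\}$, $j\ne i$. The Chernoff bound gives

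$$P^n[T_{\boldsymbol x}\in\mathcal Q_{ij}]\le\exp\Big(-n\min_{Q\in\mathcal Q_{ij}}D(Q\|P)\Big). \tag{3}$$

By Cramér's theorem [3] this bound is exponentially tight, so the error exponent is

$$E_i(P)=\min_{j\ne i}\ \min_{Q\in\mathcal Q_{ij}}D(Q\|P). \tag{4}$$

For $M=2$, Boroumand and Guillén i Fàbregas [1], [2] found these exponents, their worst case over relative entropy balls, and their sensitivity to small radii. They keep the test distributions fixed, whereas robust testing designs the test for the uncertainty sets. For two hypotheses the viewpoints meet, since the robust tests of Huber [4] and Levy [5] are likelihood ratio tests between modified distributions.

For more hypotheses, least favorable distributions have no general counterpart [6], and the general robust procedures use a separate statistic for each pair [7]–[9]. It is known that the choice $\hat P_i=P_i$ is not robust [7], [10], and that certain classes of M-estimators degrade with the dimension [11], [12]. These results do not say how robust (2) can be made when the test distributions are tailored to the family.

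This paper answers that question. Suppose the nominal distributions are at total variation distance at least $\Delta$ from each other. A minimum-distance test tolerates every radius $R<\Delta/2$. We show that a mismatched ML test can always tolerate $R<\Delta/(8\log M)$, and that this order cannot be improved. For relative entropy balls we prove a corresponding result with a small remaining gap. None of these bounds depends on $|\mathcal X|$. Proofs are in the Appendix.

## II. Mismatched Maximum-Likelihood Testing

Let $X$ take values in $\mathcal X$, and let $I,J$ take values in $\{1,\dots,M\}$. We call $(X,I,J)$ a *balanced triple* if $I\ne J$ almost surely and $(X,I)$ has the same law as $(X,J)$. With $w_{ij}=\Pr[I=i,J=j]$ and $Q_{ij}=P_{X|I=i,J=j}$, the second condition reads

$$\sum_j w_{ij}Q_{ij}=\sum_j w_{ji}Q_{ji}\qquad\text{for every } i. \tag{5}$$

Conditions on $Q_{ij}$ always refer to pairs with $w_{ij}>0$. The following alternative is of the same kind as the cyclic monotonicity criterion in [13].

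**Lemma 1.** *Let $\mathcal C_{ij}\subset\mathcal P(\mathcal X)$, $i\ne j$, be nonempty, compact and convex. Exactly one of the following holds.*

1. *Some mismatched ML test satisfies $\ell_i>\ell_j$ on $\mathcal C_{ij}$ for all $i\ne j$.*
2. *Some balanced triple satisfies $Q_{ij}\in\mathcal C_{ij}$.*

Write $D(Q\|\mathcal B_i)=\min_{P\in\mathcal B_i}D(Q\|P)$.

**Theorem 1.** *The best worst-case exponent of mismatched ML testing is*

$$\sup_{\hat\phi}\ \min_i\ \inf_{P\in\mathcal B_i}E_i(P)=\inf_{(X,I,J)\ \mathrm{balanced}}\ \max_{i,j:\,w_{ij}>0}D(Q_{ij}\|\mathcal B_i). \tag{6}$$

*If some balanced triple satisfies $Q_{ij}\in\mathcal B_i$, then every sequence of mismatched ML tests, with parameters allowed to depend on $n$, satisfies*

$$\liminf_{n\to\infty}\ \max_i\ \sup_{P\in\mathcal B_i}P^n[\text{error under hypothesis } i]\ge\tfrac12. \tag{7}$$

*Remark 1.* A balanced triple supported on $(i,j)$ and $(j,i)$ has $Q_{ij}=Q_{ji}$. Restricting (6) to such triples gives

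$$\min_{i\ne j}\ \min_Q\ \max\{D(Q\|\mathcal B_i),D(Q\|\mathcal B_j)\}.$$

By the method of types, this is the best worst-case exponent over all tests. Hence nothing is lost when $M=2$. A loss can already occur when $M=3$.

*Example 1.* Let $P_1=(0.75,0.25,0)$, and let $P_2,P_3$ be its successive cyclic shifts to the right. Their pairwise total variation distance is $0.75$, so the balls $\mathcal B_V(P_i,0.35)$ are disjoint and the best test has a positive exponent. Set

$$w_{12}=\tfrac1{15},\quad Q_{12}=(0.4,0.6,0),\qquad w_{13}=\tfrac4{15},\quad Q_{13}=(0.4,0.25,0.35).$$

Define the other pairs by shifting indices and symbols together. Then $V(Q_{ij},P_i)=0.35$, and for $i=1$ both sides of (5) equal $(2,1.6,1.4)/15$. Thus (7) holds.

## III. Mismatched Maximum-Likelihood Testing with Total Variation Uncertainty

This section determines the order of the largest possible loss. The achievability result holds for every norm, and the test does not need to know the radii.

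**Theorem 2.** *Let $\|\cdot\|$ be any norm on $\mathbb R^{\mathcal X}$ and let $K>8\log M$. There is a mismatched ML test such that, for all $i\ne j$ and all $Q\in\mathcal P(\mathcal X)$,*

$$\|Q-P_i\|\le\frac{\|P_i-P_j\|}{K}\quad\Longrightarrow\quad \ell_i(Q)>\ell_j(Q). \tag{8}$$

*In particular, every maximizer $j$ of $\ell_j(Q)$ satisfies $\|Q-P_j\|\le(K+1)\min_i\|Q-P_i\|$.*

**Corollary 1.** *Apply Theorem 2 to total variation, and let $\Delta=\min_{i\ne j}V(P_i,P_j)$. Then*

$$E_i(P)\ge 2\Big(\frac{\Delta}{K}-R\Big)_+^2\qquad\text{for all }P\in\mathcal B_V(P_i,R). \tag{9}$$

*Moreover, for every $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every maximizer $j$ in (2) satisfies*

$$V(P,P_j)\le (K+1)\min_iV(P,P_i)+K\sqrt{\frac{\log(M/\delta)}{2n}}. \tag{10}$$

The logarithmic factor is necessary, even when the only uncertainty is contamination by a single symbol.

**Theorem 3.** *Let $M\ge9$ be an odd square and let $R=1/(4M+1)$. There are $M$ positive distributions with*

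$$V(P_i,P_j)\ge \frac R2\log\frac M4\qquad\text{for all } i\ne j, \tag{11}$$

*such that (7) holds for $\mathcal B_i=\mathcal B_V(P_i,R)$. It still holds if $P$ is restricted to the form $(1-R)P_i+R\,\delta_x$, where $\delta_x$ is a point mass.*

*Remark 2.* The distributions in Theorem 3 are the translates of one distribution on a two-dimensional torus. The loss is therefore unbounded even among two-parameter location families. Procedures based on pairwise statistics satisfy an inequality of the form (10) with absolute constants [8]. Theorem 3 shows that M-estimators cannot do so in general.

*Remark 3.* Both theorems rest on a connection between balanced triples and electrical flows. Schild, Rao and Srivastava [14] bounded the average length of such flows in undirected graphs, and noted that it is logarithmic on the grid. The heat kernel and entropy argument for Theorem 2 is adapted from the sharpening of their bound by Gurel-Gurevich, Nachmias and Sachdeva [15]. We need it for directed networks, and prove that version in full.

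## IV. Mismatched Maximum-Likelihood Testing with Relative Entropy Uncertainty

We turn to the uncertainty model of [1], in which $\mathcal B_i=\mathcal B_D(P_i,R_i)$. Separation is now measured by

$$\Delta_i=\min_{j\ne i}h^2(P_i,P_j).$$

The test that selects the nominal distribution closest to $T_{\boldsymbol x}$ in Hellinger distance has exponent at least $(\sqrt{\Delta_i/2}-\sqrt{R_i})_+^2$, by (1) and the triangle inequality. It therefore tolerates all radii $R_i<\Delta_i/2$.

**Theorem 4.** *There is a mismatched ML test, depending only on $P_1,\dots,P_M$, such that for every $i$, every $R_i\ge0$ and every $P\in\mathcal B_D(P_i,R_i)$,*

$$E_i(P)\ge\Bigg(\sqrt{\frac{\Delta_i}{4(3+\log M)}}-\sqrt{R_i}\Bigg)_+^2. \tag{12}$$

**Theorem 5.** *There is an absolute constant $C$ with the following property. For every sufficiently large $M$, there is a family of at most $M$ positive distributions such that (7) holds for $\mathcal B_i=\mathcal B_D(P_i,R_i)$ with*

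$$R_i=C\,\frac{(\log\log M)^2}{\log M}\,\Delta_i. \tag{13}$$

Thus, in the worst case over families, the likelihood form reduces the tolerable radii by a factor $(\log M)^{1-o(1)}$.

*Remark 4.* We have not closed the $(\log\log M)^2$ gap between Theorems 4 and 5. Also, unlike Theorem 3, the construction for Theorem 5 uses unequal radii. We leave open the order of the loss for relative entropy balls of equal radii.

## Appendix

### A. Proof of Lemma 1 and Theorem 1

To each $i\ne j$ and $Q\in\mathcal C_{ij}$, associate the $M\times|\mathcal X|$ matrix with row $i$ equal to $Q$, row $j$ equal to $-Q$, and all other rows zero. The convex hull of these matrices is compact. Since each $\mathcal C_{ij}$ is convex, the hull contains zero exactly when the second alternative holds.

The inner product of such a matrix with the matrix whose rows are $\log\hat P_i+\gamma_i$ is $\ell_i(Q)-\ell_j(Q)$. The latter matrix is arbitrary. By the separation theorem, the first alternative holds exactly when the hull does not contain zero. This proves the lemma.

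For $0\le E<\infty$, the set $\mathcal C_i(E)=\{Q:D(Q\|\mathcal B_i)\le E\}$ is compact and convex, because $D$ is jointly convex and lower semicontinuous. By (4), the worst-case exponent of a test exceeds $E$ exactly when $\ell_i>\ell_j$ on $\mathcal C_i(E)$ for all $i\ne j$. By the lemma, such a test exists exactly when no balanced triple has $Q_{ij}\in\mathcal C_i(E)$. This proves (6).

Now fix a balanced triple with $Q_{ij}\in\mathcal B_i$, and let $q$ be the smallest positive value among the $Q_{ij}(x)$. For any test, (5) gives

$$\sum_{i,j}w_{ij}\big(\ell_j(Q_{ij})-\ell_i(Q_{ij})\big)=0.$$

Hence, for some pair $(i,j)$, the per-sample score of $j$ minus that of $i$ has nonnegative mean under $Q_{ij}$.

If this difference has zero variance, an error occurs with probability one. Otherwise it deviates from its mean by at most $q^{-1/2}$ standard deviations. The Berry–Esseen theorem then gives an error probability of at least $\frac12-(nq)^{-1/2}$. This bound does not depend on the test, and (7) follows. ∎

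### B. Proof of Theorem 2 and Corollary 1

Let $d_{ij}=\|P_i-P_j\|$, and suppose that no test satisfies (8). By Lemma 1 there is a balanced triple with

$$Q_{ij}=P_i+\theta_{ij},\qquad \|\theta_{ij}\|\le d_{ij}/K.$$

Restrict all indices to one nontrivial connected component of the directed graph $\{(i,j):w_{ij}>0\}$. This preserves (5). Summing (5) over $\mathcal X$ gives

$$\sum_jw_{ij}=\sum_jw_{ji}, \tag{14}$$

so the component is strongly connected. Define

$$S=\sum_{i,j}w_{ij}d_{ij}^2>0,\qquad \pi_i=\frac1{2S}\sum_j(w_{ij}+w_{ji})d_{ij}^2.$$

Consider the continuous-time Markov chain with jump rates $w_{ij}/\pi_i$. It is irreducible, and by (14) its stationary law is $\pi$. Let $k_t(a,b)$ be its time-$t$ transition probability from $a$ to $b$, divided by $\pi_b$. Then $k_t\to1$ exponentially fast, and both $k_t(\cdot,m)$ and $k_t(m,\cdot)$ have mean one under $\pi$. The Kolmogorov equations are

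$$\pi_a\,\partial_tk_t(a,m)=\sum_bw_{ab}\big(k_t(b,m)-k_t(a,m)\big), \tag{15}$$

$$\pi_b\,\partial_tk_t(m,b)=\sum_aw_{ab}\big(k_t(m,a)-k_t(m,b)\big). \tag{16}$$

We first express the nominal distributions through the perturbations $\theta_{ab}$. By (5), $\sum_{a,b}w_{ab}Q_{ab}(f(b)-f(a))=0$ for every real function $f$. Taking $f=k_t(\cdot,j)$ and using (15),

$$\frac{d}{dt}\sum_a\pi_ak_t(a,j)P_a=-\sum_{a,b}w_{ab}\theta_{ab}\big(k_t(b,j)-k_t(a,j)\big).$$

The sum on the left equals $P_j$ at $t=0$, and its limit as $t\to\infty$ does not depend on $j$. Integrate, subtract the same identity for $i$, and use $k_{2t}(a,j)=\sum_m\pi_mk_t(a,m)k_t(m,j)$. This gives

$$P_j-P_i=2\int_0^\infty\sum_m\pi_m\big(k_t(m,j)-k_t(m,i)\big)\sum_{a,b}w_{ab}\theta_{ab}\big(k_t(b,m)-k_t(a,m)\big)\,dt.$$

Let $G(f)=\sum_{a,b}w_{ab}d_{ab}|f(b)-f(a)|$. Taking norms, multiplying by $w_{ij}d_{ij}$ and summing, we obtain

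$$S\le\frac2K\sum_m\pi_m\int_0^\infty G\big(k_t(m,\cdot)\big)\,G\big(k_t(\cdot,m)\big)\,dt. \tag{17}$$

We next bound $G$ by the dissipation of entropy. Define

$$\mathcal E(f)=\sum_{a,b}w_{ab}\big(\sqrt{f(a)}-\sqrt{f(b)}\big)^2.$$

If $f\ge0$ has mean one under $\pi$, the Cauchy–Schwarz inequality and the definition of $\pi$ give

$$G(f)^2\le2\,\mathcal E(f)\sum_{a,b}w_{ab}d_{ab}^2\big(f(a)+f(b)\big)=4S\,\mathcal E(f). \tag{18}$$

For $f_t=k_t(m,\cdot)$ and $t>0$, equations (14) and (16) give

$$-\frac d{dt}\sum_b\pi_bf_t(b)\log f_t(b)=\sum_{a,b}w_{ab}\Big(f_t(a)\log\frac{f_t(a)}{f_t(b)}-f_t(a)+f_t(b)\Big)\ge\mathcal E(f_t).$$

The last step uses $u\log(u/v)\ge2u-2\sqrt{uv}$. The sum being differentiated starts at $\log(1/\pi_m)$ and tends to zero. Hence

$$\int_0^\infty\mathcal E(f_t)\,dt\le\log\frac1{\pi_m}. \tag{19}$$

Reversing all edges and using (15) gives (19) for $f_t=k_t(\cdot,m)$ as well. Applying Cauchy–Schwarz to (17), followed by (18) and (19),

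$$S\le\frac{8S}K\sum_m\pi_m\log\frac1{\pi_m}\le\frac{8\log M}{K}\,S<S.$$

This contradiction proves (8).

If $j$ maximizes $\ell_j(Q)$, then (8) gives $d_{ij}\le K\|Q-P_i\|$ for every $i$. The last claim of the theorem follows from the triangle inequality.

For the corollary, (8) shows that every $Q\in\mathcal Q_{ij}$ satisfies $V(Q,P)>d_{ij}/K-V(P,P_i)$. Together with (1) and (4), this gives (9).

To obtain (10), let $i$ minimize $V(P,P_i)$ and put $s=\sqrt{\log(M/\delta)/(2n)}$. By (1) and (3), each $j$ with $d_{ij}\ge K(V(P,P_i)+s)$ is a maximizer with probability at most $e^{-2ns^2}=\delta/M$. The union bound and the triangle inequality complete the proof. ∎

### C. Proof of Theorem 3

Write $M=(2\rho+1)^2$, and index the hypotheses by the vertices of the torus $\mathbb Z_{2\rho+1}^2$. Its Laplacian is $\Lambda u(a)=\sum_{b\sim a}(u(a)-u(b))$. Orient its $2M$ edges along the coordinate directions. For each edge $e=(a,b)$, let $v_e$ solve

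$$\Lambda v_e=\mathbf 1_a-\mathbf 1_b,\qquad v_e(a)+v_e(b)=0.$$

By the maximum principle, $v_e(b)\le v_e\le v_e(a)$. All terms in $\Lambda v_e(a)=1$ are then nonnegative, so $v_e(a)-v_e(b)\le1$ and $|v_e|\le\frac12$.

On the $4M$ symbols $(e,\pm)$, define

$$P_i(e,\pm)=\frac{1\pm v_e(i)}{4M}.$$

These distributions are positive and are translates of one another.

We first construct a balanced triple. Let $w$ be uniform on ordered pairs of adjacent vertices. For $e=(a,b)$, set

$$Q_{ab}=(1-R)P_a+R\,\delta_{(e,-)},\qquad Q_{ba}=(1-R)P_b+R\,\delta_{(e,+)}.$$

Since $(1-R)/(4M)=R$, every vertex $i$ satisfies

$$\sum_{j\sim i}(Q_{ij}-Q_{ji})(e,\pm)=\pm R\,\Lambda v_e(i)\mp R\,(\mathbf 1_a-\mathbf 1_b)(i)=0.$$

This is (5). The proof of Theorem 1 now gives (7) using only the distributions $Q_{ij}$.

It remains to prove (11). Fix $i\ne j$ and let $\Lambda u=\mathbf 1_i-\mathbf 1_j$. By symmetry of $\Lambda$, we have $v_e(i)-v_e(j)=u(a)-u(b)$ for $e=(a,b)$. Hence

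$$V(P_i,P_j)=\frac1{4M}\sum_{e=(a,b)}|u(a)-u(b)|. \tag{20}$$

Choose coordinates in $[-\rho,\rho]^2$ with $i=(0,0)$ and $|j_1|\ge|j_2|$. For $0\le r<\rho$, let $B_r=[-r,r]^2$. Let $\alpha_r$ be the sum of $|u(a)-u(b)|$ over the edges leaving $B_r$. Let $\beta_r$ be the same sum over the perimeter cycle of $B_r$, with $\beta_0=0$. All these edge sets are disjoint.

If $j\notin B_r$, summing $\Lambda u$ over $B_r$ shows that $\alpha_r\ge1$. If $j\in B_r$, summation by parts gives

$$-j_1=\sum_{a\in B_r}a_1\,\Lambda u(a)=\sum_{y=-r}^r\big(u(r,y)-u(-r,y)\big)+\sum_{\substack{a\in B_r,\ b\notin B_r\\ a\sim b}}a_1\big(u(a)-u(b)\big).$$

The points $(r,y)$ and $(-r,y)$ are joined by two complementary arcs of the perimeter, so $|u(r,y)-u(-r,y)|\le\beta_r/2$. Therefore

$$1\le|j_1|\le\big(r+\tfrac12\big)\beta_r+r\alpha_r.$$

In both cases $\alpha_r+\beta_r\ge1/(r+1)$. The sum in (20) is thus at least

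$$\sum_{r=0}^{\rho-1}\frac1{r+1}\ge\log(\rho+1)\ge\frac12\log\frac M4.$$

Since $1/(4M)>R$, this proves (11). ∎

### D. Proof of Theorem 4

Let $r_i=\Delta_i/(8(3+\log M))$ and $\mathcal C_i=\{Q:h^2(Q,P_i)\le r_i\}$. These sets are compact and convex. We claim that no balanced triple has $Q_{ij}\in\mathcal C_i$.

Suppose one does. Put $\bar Q_i=P_{X|I=i}=P_{X|J=i}$ and $\bar r=\mathbb E\,r_I=\mathbb E\,r_J$. Since $H(X|I)=H(X|J)$, subtracting $H(X|I,J)$ from both sides gives

$$\mathbb E\,D(Q_{IJ}\|\bar Q_I)=\mathbb E\,D(Q_{IJ}\|\bar Q_J). \tag{21}$$

We bound the left side with the inequality [16, Lemma 7.23]

$$D(Q\|Q')\le2\Big(2+\log\max_x\frac{Q(x)}{Q'(x)}\Big)h^2(Q,Q').$$

By convexity $\bar Q_i\in\mathcal C_i$, so $h^2(Q_{ij},\bar Q_i)\le4r_i$. Also $Q_{ij}\le\bar Q_i/\Pr[J=j\,|\,I=i]$. Hence the left side of (21) is at most

$$\sum_i\Pr[I=i]\;8r_i\big(2+H(J\,|\,I=i)\big)\le8(2+\log M)\,\bar r.$$

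By (1) and (21), $\mathbb E\,h^2(Q_{IJ},\bar Q_J)\le4(2+\log M)\,\bar r$. Apply the triangle inequality along $P_I,Q_{IJ},\bar Q_J,P_J$, followed by Minkowski's inequality. This yields

$$\mathbb E\,h^2(P_I,P_J)\le4\big(1+\sqrt{2+\log M}\big)^2\,\bar r<8(3+\log M)\,\bar r=\mathbb E\,\Delta_I.$$

This is impossible because $I\ne J$, and the claim follows.

By Lemma 1, some test satisfies $\ell_i>\ell_j$ on $\mathcal C_i$ for all $j\ne i$. If $P\in\mathcal B_D(P_i,R_i)$, then $h^2(P,P_i)\le R_i/2$. Every $Q\in\mathcal Q_{ij}$ therefore satisfies

$$D(Q\|P)\ge2h^2(Q,P)\ge\big(\sqrt{2r_i}-\sqrt{R_i}\big)_+^2,$$

which is (12). ∎

### E. Proof of Theorem 5

The nominal distributions will be the conditional laws of an observation $X$ given *records* $S_0,\dots,S_\tau$. Each record holds partial information about some hidden variables. The first and last records have the same joint law with $X$, which produces a balanced triple. Deleting information from a record needs no uncertainty. Adding information does, so before each addition we delete information in a way that separates the current distribution from all the others.

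Let $K$ be a large integer, and set

$$L=2K,\qquad k=\lceil2\log_2K\rceil,\qquad N=L^k,\qquad \nu=\lceil K^{(k+1)/2}\rceil.$$

Then $N\ge K\nu^2/4$, and both $\log N$ and $\log\nu$ are $O(\log^2K)$.

*1) A variable revealed in small steps.* Using independent fair signs, define the complex martingale

$$Z_0=0,\qquad Z_1=\pm\tfrac12\cos^{N-1}(\pi/\nu),\qquad Z_{r+1}=Z_r\big(1\pm\mathrm i\tan(\pi/\nu)\big),\quad 1\le r<N.$$

Each $Z_r$ takes at most $2\nu$ values, and $|Z_r|\le|Z_N|=\frac12$. For large $K$ we have $|Z_1|\le e^{-K}\le1/\nu$, so every increment has modulus at most $2/\nu$.

For $u\in\{\pm1,\pm\mathrm i\}$, let $p_z(u)=\frac14(1+\operatorname{Re}(z\bar u))$. Draw $U$ from $p_{Z_N}$. Given $Z_0,\dots,Z_r$, the law of $U$ is $p_{Z_r}$. Bounding relative entropy by the $\chi^2$ divergence gives

$$D(p_z\|p_{z'})\le|z-z'|^2\qquad\text{for }|z|,|z'|\le\tfrac12. \tag{22}$$

Take an independent copy $((Z'_r),U')$. Put $\xi_0=(U,U')$, and call $\sigma_r=(Z_r,Z'_r)$ the *position*.

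The average of $\mathbb E|\operatorname{Re}(Z_N\bar v)|$ over the unit circle is $1/\pi$. Choose a unit $v$ for which this expectation is at least $\frac14$ and $\operatorname{Re}(Z_N\bar v)$ never vanishes. Let $s(z)=\operatorname{sign}\operatorname{Re}(z\bar v)$, and define the *parity* $B=s(Z_N)s(Z'_N)$.

Put $z^*=\mathbb E[s(Z_N)Z_N]$ and $g(u)=\operatorname{Re}(z^*\bar u)$, so that $|z^*|\ge\frac14$. Since $Z_N$ is symmetric,

$$\Pr[\xi_0=(u,u')\mid B=b]=\tfrac1{16}\big(1+b\,g(u)g(u')\big),\qquad b=\pm1. \tag{23}$$

Under (23), the bounded variables $g(U)$ and $g(U')$ have covariance $b|z^*|^4/4$. Hence the two laws in (23) are separated from each other, and from every product law, by an absolute constant in total variation.

*2) The observation.* Let $\mathcal A=\{1,\dots,K\}\times\{0,1\}$. Independently of the above, draw independent uniform *words* $\xi_1,\dots,\xi_k\in\mathcal A^L$. Set

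$$m_l=K^{l-k-1}\quad(1\le l\le k),\qquad m_0=1-\sum_{l=1}^km_l\ge\tfrac12.$$

The observation is $X=(T,Y)$, where $T$ is drawn independently with $\Pr[T=l]=m_l$. With probability $\frac12$ we set $Y=\xi_T$, and otherwise $Y$ is uniform on the alphabet of $\xi_T$.

All conditional laws of $X$ considered below are positive and share the same law of $T$. Thus $D$ and $h^2$ between them are $m_l$-weighted sums over the components $T=l$.

*3) Marks.* There are at most $4\nu^2(N+1)=e^{O(\log^2K)}$ positions. Assign to each position $\sigma$ a string $\beta_\sigma\in\{0,1\}^K$, so that any two strings agree in between $K/4$ and $3K/4$ places. Random strings achieve this for large $K$, since each pair fails with probability at most $2e^{-K/8}$.

Split $\mathcal A$ into the halves

$$A_{\sigma,b}=\{(y,\beta_\sigma(y)\oplus b):1\le y\le K\},\qquad b\in\{0,1\}.$$

Halves with different labels $(\sigma,b)$ share at most three quarters of their elements.

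*4) The records.* We define a procedure $\Pi_l$ recursively. It starts from a record that contains a position, the whole word $\xi_l$, and no letter of $\xi_1,\dots,\xi_{l-1}$. It repeats the following $L$ times, with each of the first two operations producing a new record.

- **Mark.** Replace the last retained letter of $\xi_l$ by the bit $b$ for which that letter lies in $A_{\sigma,b}$, where $\sigma$ is the current position. The result is called *marked at level $l$*.
- **Reveal.** Delete this bit. In the same step, add the whole word $\xi_{l-1}$ if $l>1$, or replace $\sigma_r$ by $\sigma_{r+1}$ if $l=1$.
- **Recurse.** If $l>1$, run $\Pi_{l-1}$.

Let $S_0$ be drawn from the conditional law of $B$ given $\xi_0$, using fresh randomness. Let $S_1=(\sigma_0,\xi_k)$, and run $\Pi_k$. This advances the position $L^k=N$ times and leaves the record $\sigma_N$. The final record is $S_\tau=B$. By construction, $(X,S_0)$ and $(X,S_\tau)$ have the same law.

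The nominal distributions are the distinct laws $P_{X|S_t=s}$. Apart from the two parity values, a record is specified by a position, a prefix of each word, and at most one marked bit. The logarithm of the number of hypotheses is therefore

$$O\big(kL\log|\mathcal A|+\log^2K\big)=O(K\log^2K). \tag{24}$$

*5) Separation.* Given a record, each word is uniform on a set obtained by fixing a prefix and possibly restricting the next letter to a half. Two different such sets either differ in size by a factor of at least two, or have equal size and share at most three quarters of their elements. Their uniform laws are thus at total variation distance at least $\frac14$. After mixing with the uniform law, the distance is at least $\frac18$.

Let $P_i$ come from a record marked at level $l$. Suppose another record gives the same sets for all the words $\xi_l,\dots,\xi_k$. It is then marked at level $l$ with the same half, so it has the same position and holds no letter of the lower words. It therefore gives the same distribution $P_i$.

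Every other nominal distribution thus differs from $P_i$ in some component $l'\ge l$. By (1),

$$\Delta_i\ge\frac{m_l}{128}. \tag{25}$$

Every record other than $S_0$ and $S_\tau$ gives $\xi_0$ a product law. By step 1 and $m_0\ge\frac12$, the two parity hypotheses have $\Delta_i$ bounded below by an absolute constant.

*6) Radii.* We bound $D(P_{X|S_t}\|P_{X|S_t,S_{t+1}})$ for every realization of the two records.

- In a marking step and in the final step, $S_{t+1}$ is a function of $S_t$. The divergence is zero.
- In a revealing step at level $l>1$, only component $l-1$ changes. It goes from the uniform law to a law that is pointwise at least half of it. The divergence is at most $m_{l-1}\log2\le m_l/K$.
- In a revealing step at level $1$, only component $0$ changes. By (22) and data processing, the divergence is at most $8/\nu^2\le8m_1/K$.
- In the step from $S_0$ to $S_1$, only component $k$ changes. The divergence is at most $m_k\log2\le1/K$.

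Combining these bounds with step 5, there is an absolute constant $C_0$ such that

$$P_{X|S_t}=P_i\quad\Longrightarrow\quad P_{X|S_t,S_{t+1}}\in\mathcal B_D(P_i,C_0\Delta_i/K). \tag{26}$$

*7) The balanced triple.* Draw $t$ independently and uniformly from $\{0,\dots,\tau-1\}$. Let $I$ and $J$ be the indices of $P_{X|S_t}$ and $P_{X|S_{t+1}}$. Then $(X,I)$ and $(X,J)$ have the same law. Each $Q_{ij}$ is a mixture of laws appearing in (26), so it lies in the same convex ball.

The event $I=J$ contributes equally to both sides of (5), and its complement has positive probability. Conditioning on $I\ne J$ therefore gives a balanced triple with $Q_{ij}\in\mathcal B_D(P_i,C_0\Delta_i/K)$. Theorem 1 yields (7).

Finally, take $K=\lfloor c\log M/(\log\log M)^2\rfloor$. By (24), there are at most $M$ hypotheses if $c$ is a small enough absolute constant. Enlarging the balls to the radii (13) preserves (7). ∎
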